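# The Limits of Clipping: Leading Constants for Minimax Optimal Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the samples of Thompson sampling, as in the MOTS algorithm of Jin et al., reduces its worst-case regret on $K$-armed bandits to $O(\sqrt{KT})$. This leaves only the leading constant to improve. We study that constant for 1-subGaussian rewards when $K$ and $T/K$ are large. We prove that no translation-equivariant clipping rule based on an arm's own rewards has worst-case regret below $1.003\sqrt{KT}$, and we give one that attains $1.05\sqrt{KT}$. We also show that the minimax regret over all policies lies between $0.902\sqrt{KT}$ and $0.999\sqrt{KT}$. Hence such rules can come close to the minimax regret, but none attains it. When the best mean is known, we determine the minimax constant exactly: it is $\max_{a>0}2(1-e^{-a^2/2})/a=0.9025\ldots$

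## 1 Introduction

In a $K$-armed bandit problem, an agent chooses an arm $A_t\in[K]$ in each round $t=1,\dots,T$ and receives an independent reward with unknown mean $\mu_{A_t}$. Suppose that arm 1 has the largest mean, and let $\Delta_i=\mu_1-\mu_i$. The regret is $R_\mu(T)=\mathbb E\sum_{t\le T}\Delta_{A_t}$. Let $\mathcal E$ be the class of instances with 1-subGaussian rewards and all $\Delta_i\le1$. The *worst-case constant* of a policy is

$$C_{K,T}=\sup_{\mathcal E}\frac{R_\mu(T)}{\sqrt{KT}}.$$

Every policy has $C_{K,T}=\Omega(1)$ (Auer et al., 2002), while Thompson sampling (TS) with Gaussian priors has $C_{K,T}=\Omega(\sqrt{\log K})$ (Agrawal and Goyal, 2017). Jin et al. (2020) obtained $C_{K,T}=O(1)$ with MOTS, which caps each sample at an upper confidence bound. The constant in their proof exceeds 23. We ask how small a better choice of cap can make it, and how that compares with the best possible policy.

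**Main Contributions.** Our main result is a lower bound for clipped TS. It allows the cap to be any translation-equivariant function of the arm's rewards, tuned to $K$ and $T$. A new cap comes within 5% of this bound. A policy that does not clip goes below the bound, so the loss is due to the form of the algorithm. Finally, we prove a lower bound for all policies and show that it is exact when $\mu_1$ is known. Table 1 collects the results, in which

$$c_\star=\max_{a>0}\frac{2(1-e^{-a^2/2})}{a}=0.90251\ldots$$

The maximizer is $a_\star=\sqrt{2r_\star}$, where $r_\star=1.25643\ldots$ is the positive root of $e^r=1+2r$.

**Table 1.** Bounds on the best worst-case constant as $K\to\infty$ and $T/K\to\infty$.

| Policies | Lower | Upper | Reference |
|---|---|---|---|
| All (textbook bounds) | $1/27$ | $39$ | Lattimore and Szepesvári (2020) |
| Clipped TS | $1.003$ (if $\log T=K^{o(1)}$) | $1.05$ | Theorems 1, 2 |
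| All | $c_\star$ | $0.999$ | Theorems 3, 4 |
| All, with $\mu_1$ known | $c_\star$ | $c_\star$ | Theorem 3 |

**Notations.** We set $\varepsilon=\sqrt{K/T}$ and $M=\lceil T/\sqrt K\rceil$. The $s$-th reward of arm $i$ is $X_{is}=\mu_i+\xi_{is}$. We write $\Xi_{is}=\sum_{r\le s}\xi_{ir}$ and $\hat\mu_{is}=\mu_i+\Xi_{is}/s$. The number of plays of arm $i$ in the first $t$ rounds is $T_i(t)$.

Unless stated otherwise, limits are taken as $K\to\infty$ and $T/K\to\infty$, uniformly over $\mathcal E$. "With high probability" means with probability $1-o(1)$. The symbol $o_1$ denotes a random variable whose expected absolute value is $o(1)$. An auxiliary parameter $\delta$ is held fixed during these limits.

## 2 Related Work

MOSS (Audibert and Bubeck, 2009) was the first policy with regret $O(\sqrt{KT})$. After MOTS, the same order was obtained by ExpTS$^+$ (Jin et al., 2022) and $\epsilon$-TS (Jin et al., 2023). These works do not optimize the constant. For rewards in $[0,1]$, Zimmert and Lattimore (2019) obtain $\sqrt{2KT}+O(K)$ even against an adversary. Such rewards are $\frac12$-subGaussian, so this corresponds to the constant $2\sqrt2$ on our scale. Minimax constants for two arms were studied by Bather (1983) and Kolnogorov (2011). We know of no comparably tight bounds for stochastic bandits with many arms.

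Gore and Kalyanakrishnan (2026) prove a different limitation of arm-wise indices, concerning logarithmic regret without knowledge of the horizon. Bandits with a known best mean were studied by Bubeck et al. (2013).

Several of our ingredients are borrowed:

- Bonuses proportional to $1/s$ appear in Liu et al. (2020) and Simchi-Levi et al. (2022).
- Our sweeps are repeated one-sided sequential tests, as in quickest search (Lai et al., 2011).
- Tracking the lowest index of the best arm comes from the analyses of MOSS and MOTS.- Lemma 2 is a form of the data-processing argument of Garivier et al. (2019), and Lemma 7 is due to Agrawal and Goyal (2017).

## 3 Algorithms

### 3.1 General clipping strategy

A *clipped TS algorithm* first plays each arm once. In each later round, an arm $i$ that has been played $s$ times receives the sample

$$\theta_i=\min\{\hat\mu_{is}+Z/\sqrt s,\ \tau_{is}\},\qquad \tau_{is}=\tau_s(X_{i1},\dots,X_{is}),$$

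and an arm with the largest sample is played. We make two assumptions.

- The variable $Z$ is drawn independently for each arm and round from a fixed law on $\mathbb R$, with $\mathbb P(Z\ge z)\ge e^{-z^2}$ for all large $z$.
- The measurable maps $\tau_s:\mathbb R^s\to(-\infty,\infty]$ are translation-equivariant: adding a constant to every argument adds that constant to the value. They may depend on $K$ and $T$ in any way.

The class contains MOTS and MOTS-$\mathcal J$, whose cap is $\hat\mu_{is}+\sqrt{(\alpha/s)\log^+(T/(Ks))}$. It also contains unclipped Gaussian TS with a flat prior.

### 3.2 Thompson sampling with a hyperbolic cap

For $c>0$, define

$$\tau_{is}=\min_{r\le s}\Big\{\hat\mu_{ir}+\frac{c}{r}\sqrt{T/K}\Big\}.\tag{1}$$

**MOTS-H** is the clipped TS algorithm with this cap, $c=1/\sqrt5$, and $Z\sim\mathcal N(0,1/\rho)$ for a fixed $\rho\in(1/2,1)$. It differs from MOTS only in the cap.

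### 3.3 Searching without clipping

A *sweep at level $\ell$* visits the arms in order. On each visit, it plays the arm until the sum of (reward $-\,\ell$) over that visit falls below $-\delta/\varepsilon$. A visit may never end.

**Descend and Sweep (DS)** uses (1) with $c=3/8$, and a small $\delta$ such that $c/\delta$ is an integer.

1. *Descent.* Play each arm once. Move down through the levels $\ell\in\delta\varepsilon\mathbb Z$, starting above all caps. At each level, play each arm in turn until its cap is below $\ell$. Stop as soon as some arm has $M$ plays or $\lceil T/2\rceil$ rounds have elapsed.
2. If some arm has $M$ plays, commit to it for all remaining rounds.
3. Otherwise, run $c/\delta$ sweeps at the current level. If rounds remain afterwards, run MOSS afresh on them.

## 4 Theoretical Analysis

### 4.1 Regret of clipped Thompson sampling

**Theorem 1 (Limit of Clipping).** *Assume $\log T=K^{o(1)}$. Let the rewards be Gaussian with unit variance, with $\mu_1=2\varepsilon$ and all other means zero. Every clipped TS algorithm satisfies*

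$$\liminf\frac{R_\mu(T)}{\sqrt{KT}}\ \ge\ 2-\frac83(\sqrt2-1)\,c_\star\ >\ 1.003 .$$

The next theorem shows that this bound is nearly attained.

**Theorem 2.** *MOTS-H satisfies $\limsup C_{K,T}\le1.05$.*

**Remark 1.** The new cap preserves the fixed-instance guarantee of MOTS, $\limsup_{T\to\infty}R_\mu(T)/\log T\le\sum_{i:\Delta_i>0}2/(\rho\Delta_i)$. The proof in Jin et al. (2020, Theorem 2) only needs the cap of arm 1 to stay above $\mu_1-x$ except with probability $15K/(Tx^2)$. This follows from (5) below.

### 4.2 Regret of general policies

**Theorem 3.** *Every policy satisfies $\liminf C_{K,T}\ge c_\star$, even if it is told $\mu_1$ and the rewards are Gaussian. Conversely, some policy that is told $\mu_1$ satisfies $C_{K,T}\to c_\star$.*

**Theorem 4.** *For all sufficiently small $\delta$, DS satisfies $\limsup C_{K,T}\le0.999$.*

**Remark 2.** By Theorems 1 and 4, when $\log T=K^{o(1)}$, no clipped TS algorithm has worst-case regret within a factor $1+o(1)$ of the minimax regret. By Theorems 2 and 3, MOTS-H is asymptotically within a factor $1.17$ of it.

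## 5 Proof of the Limit of Clipping

We prove Theorem 1 here and leave the other proofs to the appendix. The first three lemmas are standard.

**Lemma 1.** *For $a,b\ge0$, we have $\mathbb P(\exists s:\Xi_{is}\le-a-bs)\le e^{-2ab}$. The same holds for $-\Xi_{is}$.*

**Lemma 2.** *There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for all probability measures $P,Q$ and events $E$,*

$$P(E)\ge1-\eta\quad\Longrightarrow\quad Q(E)\ge e^{-\mathrm{KL}(P,Q)}-\omega(\eta).$$

**Lemma 3.** *Let $S$ be a sum of independent variables in $[0,M]$, and let $u\in[0,1]$. If $\mathbb ES\ge uT$, then $S\ge(u-\delta)T$ with high probability. If $\mathbb ES\le uT$, then $S<(u+\delta)T$ with high probability.*

The last lemma expresses the obstacle: one cap cannot be efficient for all exploration budgets at once.

**Lemma 4.** *Let $\lambda>0$, and let $a:[0,1]\to[0,\infty)$ be nondecreasing. Suppose that $a(u)/\sqrt v+a(v)/\sqrt u\le2\lambda$ whenever $a(u),a(v)>0$. Then $\int_0^1a(u)\,du\le\frac43(\sqrt2-1)\lambda$.*

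**Proof of Theorem 1.** Let $U$ be the fraction of rounds spent on arms $2,\dots,K$, so that $R_\mu(T)=2\sqrt{KT}\,\mathbb EU$. Fix a small $\delta>0$.

**Step 1: stopping bad arms early also stops the good arm.** Put $z=\sqrt{(\log K)/8}$, and define

$$\tilde\tau_{is}=\min\{\tau_{is},\ \hat\mu_{is}+z/\sqrt s\},\qquad \sigma_i(x)=\min\{s:\tilde\tau_{is}<x\varepsilon\},\qquad f(x)=\varepsilon^2\,\mathbb E[\sigma_2(x)\wedge M].$$

By equivariance, the probability that an arm with mean $m\varepsilon$ has $\sigma(x)\le M$ depends only on $m-x$. Call it $p(m-x)$. The function $p$ is nonincreasing.

Suppose $f(x)\le1$. Markov's inequality gives $\mathbb P(\sigma_2(x)>M)\le K^{-1/2}$. By Wald's identity, the divergence between the laws of the first $\sigma(x)\wedge M$ rewards under the means $0$ and $(x+y)\varepsilon$ is $f(x)(x+y)^2/2$. Lemma 2 therefore gives, uniformly in such $x$ and in $y\in\mathbb R$,

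$$p(y)\ge\exp\big(-\tfrac12f(x)(x+y)_+^2\big)-o(1).\tag{2}$$

For $x+y<0$ we used $p(y)\ge p(-x)$.

**Step 2: stopping bad arms late wastes rounds.** The function $f$ is nonincreasing, with limits $\varepsilon^2M>1$ at $-\infty$ and $\varepsilon^2<\delta$ at $+\infty$. Hence $x(u)=\inf\{x:f(x)\le u\}$ is finite and nonincreasing on $[\delta,1]$. We claim that, uniformly in $u\in[\delta,1]$,

$$\mathbb P(U\ge u-2\delta)\ge p\big(2+2\delta-x(u)\big)-o(1).\tag{3}$$

Take $x=x(u)-2\delta$ if this is at most 2, and $x=2+\delta$ otherwise. In both cases $f(x)>u$. Let $k_i=\sigma_i(x)\wedge M$. By Lemma 3, applied with $\delta/2$, we have $\sum_{i\ge2}k_i\ge(u-\delta)T$ with high probability.

On that event, consider a round before which arms $2,\dots,K$ have at most $(u-2\delta)T$ plays. At least $\delta T/M\ge\delta\sqrt K/2$ of these arms have fewer than $k_i$ plays. Each of them independently draws a sample of at least $x\varepsilon$ with probability at least $\mathbb P(Z\ge z)\ge K^{-1/8}$. The probability that all samples are below $x\varepsilon$ in some such round is thus at most $T\exp(-\delta K^{3/8}/2)=o(1)$.

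Consequently, outside an event of probability $o(1)$, the inequality $U<u-2\delta$ implies

$$\text{arm 1 is played at least }2\delta T-1\text{ times with a sample of at least }x\varepsilon.\tag{4}$$

*Case $x\le2$.* Doob's inequality on dyadic blocks gives

$$\mathbb P(\exists s\le T:\hat\mu_{1s}+z/\sqrt s<\mu_1)\le\log_2(2T)\,e^{-z^2/4}=o(1).$$

So with probability at least $p(2-x)-o(1)$, we have $\tau_{1s}<x\varepsilon$ for some $s\le M$. At that count, arm 1 cannot win a round whose largest sample is at least $x\varepsilon$. Outside the exceptional event above, $U<u-2\delta$ makes every round after initialization such a round. Arm 1 then has at most $M=o(T)$ plays, contradicting (4).

*Case $x=2+\delta$.* Since $M\varepsilon^2\ge\sqrt K$, Lemma 1 shows that with high probability $\hat\mu_{1s}\le\mu_1+\delta\varepsilon/2$ for all $s\ge M$. After $M$ plays, a sample of at least $x\varepsilon$ then requires $Z\ge\delta K^{1/4}/2$. This happens in $o(T)$ rounds in expectation, so (4) has probability $o(1)$.

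Both cases give (3).

**Step 3: comparing two budgets.** Let $\lambda=2+3\delta$. Set $a(u)=0$ for $u<\delta$, and otherwise

$$a(u)=\inf_{v\in[\delta,1]}\sqrt v\,\big(\lambda-x(u)+x(v)\big)_+ .$$

Combine (3) with (2) at the point $x(v)+\delta$, where $f\le v$. This gives $\mathbb P(U\ge u-2\delta)\ge e^{-a(u)^2/2}-o(1)$, uniformly in $u\in[0,1]$.

The function $a$ is nondecreasing. If $a(u),a(v)>0$, then

$$\frac{a(u)}{\sqrt v}+\frac{a(v)}{\sqrt u}\le\big(\lambda-x(u)+x(v)\big)+\big(\lambda-x(v)+x(u)\big)=2\lambda .$$

The function $x(\cdot)$, which carries all dependence on the cap, has cancelled. By the definition of $c_\star$, we have $e^{-a^2/2}\ge1-c_\star a/2$ for $a\ge0$. Integrating over $u$ and applying Lemma 4 gives

$$\mathbb EU+2\delta\ge1-\tfrac23(\sqrt2-1)c_\star\lambda-o(1).$$

Letting $\delta\to0$ proves the theorem. ∎

## 6 Conclusion and Future Work

The best constant attainable by clipping is between $1.003$ and $1.05$, while the minimax constant is between $0.902$ and $0.999$. We have not closed either gap, and we have not computed the constant of the original MOTS cap. It would also be interesting to know whether a cap that depends on the current round can attain the minimax constant.

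## A Proofs of Theorems

For the cap (1), define

$$n_i(y)=\min\{s:\tau_{is}<\mu_1-y\varepsilon\},\qquad Y=\sup_s\frac{\mu_1-\tau_{1s}}{\varepsilon}.$$

Then $Y\ge0$ almost surely, and $n_1(y)=\infty$ for $y\ge Y$. Lemma 1 gives

$$\mathbb P(Y>y)\le e^{-2cy}.\tag{5}$$

For $y\ge0$, the definition of $n_i(y)$ and the bound $\Delta_i\le1$ give

$$(\Delta_i-y\varepsilon)m\le c/\varepsilon+\Xi_{im}+|\xi_{im}|+1\qquad\text{if }1\le m\le n_i(y),\tag{6}$$

$$(\Delta_i-y\varepsilon)m\ge c/\varepsilon+\Xi_{im}\qquad\text{if }m=n_i(y)<\infty.\tag{7}$$

The next lemma shows that the error terms are negligible once summed over arms.

**Lemma 5.** *Suppose that at most $2T$ rewards are drawn adaptively, with noises $\xi_t$. Let $w_t$ be uniformly bounded weights, each determined before its draw. Let $\mathcal S$ be any random set of draws with $\mathbb E|\mathcal S|=O(K)$. Then $\sum_tw_t\xi_t$ and $\sum_{t\in\mathcal S}(|\xi_t|+1)$ are both $o_1\sqrt{KT}$.*

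For a deterministic set $\mathcal I$ of arms, write $N(y)=T^{-1}\sum_{i\in\mathcal I}n_i(y)$. The following lemma reduces arbitrary gaps to the case of equal gaps.

**Lemma 6.** *Let $y\ge0$, $h\ge\delta$ and $0<u\le2$. On the event $\{N(y+h)\le u\}$,*

$$N(y)\le\frac{c}{c/u+h}+o_1,$$

*uniformly in $y,h,u$ and $\mathcal I$.*

We will apply Lemmas 5 and 6 at random levels that take a bounded number of deterministic values. This is valid because we can sum the errors over those values.

### A.1 Proof of Theorem 2

**Lemma 7.** *Condition on all reward sequences, and fix $\ell$. Let $q_{js}$ be the probability that arm $j$, after $s$ plays, draws a sample of at least $\ell$. The expected number of rounds in which arm $j$ has $s$ plays and all samples are below $\ell$ is at most $1/q_{js}-1$.*

We also use Lemma 4 of Jin et al. (2020). It states that for unclipped samples from $\mathcal N(\hat\mu_{1s},1/(\rho s))$ and $\ell=\mu_1-x$, one has $\mathbb E\sum_{s<T}(1/q_{1s}-1)\le C_\rho/x^2$. We need it only for $0<x\le1$.

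Let $1/\delta$ be a large integer. Call an arm *far* if $\Delta_i>\varepsilon/\delta^2$. Let $\mathcal I$ consist of the remaining arms $i\ge2$.

**Bounding the far arms.** Apply (6) with $y\varepsilon=\delta\Delta_i$. By Lemma 5, the plays of far arms up to the counts $n_i(\delta\Delta_i/\varepsilon)$ cost at most $c/((1-\delta)\varepsilon)$ per arm, plus $o(\sqrt{KT})$ in total.

Let $V_t=\min\{1,\mu_1-\max_i\theta_i(t)\}$. The caps never increase, so any later play of a far arm $i$ has $V_t\ge\delta\Delta_i>\varepsilon/\delta$. If $Y\varepsilon\le x$, clipping does not affect whether arm 1 reaches $\mu_1-x$. Thus (5), Lemma 7 and the cited lemma give

$$\mathbb E\,\#\{t:V_t>x\}\le Te^{-2cx/\varepsilon}+C_\rho/x^2 .$$

Integrating, the later plays cost at most

$$\delta^{-1}\mathbb E\sum_tV_t\mathbf 1\{V_t>\varepsilon/\delta\}\le O(\delta^{-2}e^{-2c/\delta})\sqrt{KT}+2C_\rho/\varepsilon=(O(\delta)+o(1))\sqrt{KT}.$$

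**Counting low rounds.** By (5), the event $\{Y>1/\delta\}$ contributes $O(\delta)\sqrt{KT}$ to the regret of $\mathcal I$. We work on its complement.

Let $Y^+$ be $Y$ rounded up to $\delta\mathbb Z$. Let $D$ be the smallest nonnegative $y\in\delta\mathbb Z$ with $N(y)\ge1+\delta$, or $\infty$ if there is none. Put $y^*=Y^+\wedge D$ and $\ell=\mu_1-(y^*+\delta)\varepsilon$. Call a round *low* if all its samples are below $\ell$. We show that there are $o(T)$ low rounds in expectation.

For $j\in\mathcal I\cup\{1\}$, let $k_j=n_j(y^*)\wedge2T$. Then $\sum_jk_j\ge(1+\delta)T$, so in every round $t$,

$$\sum_jk_j\mathbf 1\{T_j(t-1)<k_j\}\ge\sum_jk_j-T\ge\frac\delta2\sum_jk_j .$$

Sum this over low rounds and apply Lemma 7. Given the rewards, the expected number of low rounds is at most

$$\frac2\delta\max_j\sum_{s<k_j}(1/q_{js}-1).$$

For $s<k_j$, the cap exceeds $\ell$ and $\hat\mu_{js}-\ell\ge\delta\varepsilon-c/(\varepsilon s)$. In particular, $q_{js}=\Phi(\sqrt{\rho s}(\hat\mu_{js}-\ell))$, where $\Phi$ is the standard normal CDF. There are three ranges.

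- If $s\ge M$, then $q_{js}=1-o(1)$ uniformly, so these terms sum to $o(T)$.
- If $T/K\le s<M$, then $q_{js}\ge\Phi(-c)$, so these terms sum to $O(M)=o(T)$.
- If $s<T/K$, then $q_{js}\ge\Phi(\sqrt\rho\,(\Xi_{js}/\sqrt s-\delta^{-2}))$. Choose $\gamma>1$ with $\gamma\rho<1$. Since $\Xi_{js}/\sqrt s$ is 1-subGaussian, the reciprocal of this bound has bounded $L^\gamma$ norm. The sum over $s$ therefore has $L^\gamma$ norm $O(T/K)$. Its maximum over $j$ has expectation $O(K^{1/\gamma}T/K)=o(T)$.

**Bounding the arms in $\mathcal I$.** Beyond the count $n_i(y^*+\delta)$, arm $i$ is played only in low rounds. Those plays cost $o(\sqrt{KT})$. By (6) and Lemma 5, the cost of the other plays, divided by $\sqrt{KT}$, is at most

$$c|\mathcal I|/K+(y^*+\delta)\min\{1,N(y^*+\delta)\}+o_1 .$$

Let $d=D\wedge\delta^{-1}$. If $Y^++3\delta\le d$, apply Lemma 6 with $y=Y^++\delta$, $y+h=d-\delta$ and $u=1+\delta$. Otherwise $d-Y<4\delta$, and we bound the minimum by 1. In both cases, the middle term is at most

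$$\frac{c\,(Y\wedge d)}{c+(d-Y)_+}+O(\delta)(1+Y)+o_1 .$$

The fraction is nondecreasing in $Y$, and $d$ is independent of $Y$. By (5), we may replace $Y$ by an exponential variable $Y'$ of rate $2c$. Adding the far arms and letting $\delta\to0$ gives

$$\limsup C_{K,T}\le\sup_{d\ge0}\mathbb E\Big[c+\frac{c\,(Y'\wedge d)}{c+(d-Y')_+}\Big].$$

**Evaluating the constant.** Put $z=2c(c+d)$, and note that $2c^2=0.4$. The expectation equals

$$F(z)=\frac{ze^{-z}}{2c}\Big(e^{0.4}+0.4\int_{0.4}^z\frac{e^s}{s}\,ds\Big),\qquad\text{with}\qquad F'(z)=c-(1-1/z)F(z).$$

Let $z_1=1.05/(1.05-c)=1.74191\ldots$ At any point where $F=1.05$, the derivative is positive if $z<z_1$ and negative if $z>z_1$. So $F$ can reach $1.05$ only if $F(z_1)\ge1.05$. Integrating the exponential series gives $\int_{0.4}^{z_1}e^s s^{-1}ds<3.953$, and hence $F(z_1)<1.049$. ∎

### A.2 Proof of Theorem 3

**Lower bound.** Choose $J$ uniformly from $[K]$. Under $Q$, arm $J$ has mean $a_\star\varepsilon$ and the other arms have mean zero. Under $P$, all means are zero. Rewards are Gaussian with unit variance, and under both measures the policy is told the value $a_\star\varepsilon$.

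Restricted to $J$ and the first $t$ rounds, $\mathrm{KL}(P,Q)=r_\star t/T$. At most $\sqrt K$ arms have more than $M$ plays, so $P(T_J(t)\le M)\ge1-K^{-1/2}$. Lemma 2 gives

$$Q\big(T-T_J(T)\ge t-M\big)\ge Q\big(T_J(t)\le M\big)\ge e^{-r_\star t/T}-o(1).$$

Summing over $t\le T$, the regret averaged over $J$ is at least

$$a_\star\varepsilon T\Big(\int_0^1e^{-r_\star u}du-o(1)\Big)=(c_\star-o(1))\sqrt{KT}.$$

**Upper bound.** Write $\chi(r)=(1-e^{-r})/r$, with $\chi(0)=1$.

**Lemma 8.** *Run at most $k$ sweeps at level $\mu_1-y\varepsilon$, for at most $hT$ rounds, where $h\le1$. The regret, divided by $\sqrt{KT}$, is at most*

$$\delta+(1+2\delta y_+)\sup_{0\le x\le k\delta}(x+hy_+)\chi(2xy_+)+o(1).$$

*This holds uniformly in $y$ when $k$ is fixed. It also holds for $k=\infty$ when $y>0$ is fixed.*

Take $k=\infty$, $h=1$ and $y=a_\star/2$. With $r=2xy$, we have $(x+y)\chi(2xy)=(r+r_\star)\chi(r)/a_\star$. The derivative in $r$ has the sign of

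$$1-r_\star\frac{e^r-1-r}{r^2},$$

which is decreasing and vanishes at $r=r_\star$. The supremum is therefore $2(1-e^{-r_\star})/a_\star=c_\star$. Letting $\delta\to0$ slowly enough completes the proof. ∎

### A.3 Proof of Theorem 4

Let $\mathcal I=\{2,\dots,K\}$. Write each level as $\mu_1-y\varepsilon$, so that $y$ ranges over a grid of spacing $\delta$. Let $Y^+$ be $Y$ rounded up to this grid. Let $D$ be the smallest grid point with $N(D)\ge1/2$ or $\max_{i\ge2}n_i(D)\ge M$. The descent ends at some $y^*\le Y^+\wedge D$.

We may assume that rewards after the descent come from a second, independent family. Let $\mathcal R$ be the conditional expectation of $\sum_t\Delta_{A_t}/\sqrt{KT}$ given the first family.

**Bounding each stage.** By (6) and Lemma 5, the descent contributes at most $c+y^*_+U+o_1$, where $UT$ is its number of plays of $\mathcal I$.

If DS commits to arm $j$, then (6) with $m=M$ gives $\Delta_j/\varepsilon\le y^*_++o_1$. Here we used $\mathbb E\max_i(|\Xi_{iM}|+|\xi_{iM}|)=O(\sqrt{M\log K})=o(M\varepsilon)$.

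For the sweeps, apply Lemma 8 with $h=1/2$ and $k\delta=c=3/8$. Since $\chi(r)\le1/(1+r/2)$, for $y\ge0$ we have

$$\sup_{0\le x\le c}(x+y/2)\chi(2xy)\le\max\Big\{\frac y2,\frac{3+4y}{8+3y}\Big\}\le\Psi(y):=\max\Big\{\frac y2,\frac{54+23y}{121}\Big\}.$$

The first step uses that $(x+y/2)/(1+xy)$ is monotone in $x$. The second bounds a concave function by its tangent at $y=1$.

For the MOSS stage, let $y_0$ be the smallest grid point with $\sum_{i=1}^K\mathbb E[n_i(y_0)\wedge M]\ge(1/2-\delta)T$. Sweeps begin only if $\sum_i(n_i(y^*)\wedge M)\ge T/2$. By Lemma 3 at $y_0-\delta$, the probability that they begin with $y^*<y_0$ is $o(1)$.

Completing $c/\delta$ sweeps requires at least $n_i'(y^*)$ plays of each arm $i$, where $n_i'$ is $n_i$ computed from the second family. By Lemma 3 again, with high probability at most $2\delta T$ rounds are left to MOSS. Its regret over $n$ rounds is at most $39\sqrt{Kn}+\sum_i\Delta_i$ (Lattimore and Szepesvári, 2020, Theorem 9.1). It therefore contributes $O(\sqrt\delta)+o_1$.

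Combining the stages, up to an error $O(\sqrt\delta)(1+Y)^2+o_1$,

$$\mathcal R\le c+y^*_+/2+\Psi(y^*_+)\quad\text{always},\qquad \mathcal R\le c+Y^+N(Y^+)\quad\text{if DS commits to arm 1}.\tag{8}$$

**Averaging over $Y$.** Let $d=\min\{(D-2\delta)_+,1/\delta\}$, which is independent of $Y$. By (5) and (8), events of probability $o(1)$ contribute $o(1)$ to $\mathbb E\mathcal R$, and $\{Y\ge1/\delta\}$ contributes $O(\delta)+o(1)$. If $d\le Y<1/\delta$, we use the first bound in (8) with $y^*\le d+2\delta$.

If $Y<d$, let $y'$ be the grid point in $[d+\delta,d+2\delta)$. Then $y'<D$, so $N(y')<1/2$. Also $y'-Y^+\ge\max\{\delta,d-Y\}$. Lemma 6 gives

$$N(Y^+)\le\frac{c}{2c+\max\{\delta,d-Y\}}+o_1 .$$

Outside an event of probability $o(1)$, this implies $TN(Y^+)+M<T/2$. Since $Y^+<D$, no arm of $\mathcal I$ reaches $M$ plays. So DS commits to arm 1, and the second bound in (8) applies.

Up to the stated errors, $\mathcal R-c$ is thus at most $cY/(2c+d-Y)$ for $Y<d$, and $d/2+\Psi(d)$ for $Y\ge d$. This bound is nondecreasing in $Y$. By (5), $\mathbb E\mathcal R\le\sup_{d\ge0}V(d)+O(\sqrt\delta)+o(1)$, where, with $z=3d/4$,

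$$V(d)=\frac38+\int_0^z\frac{(3/8)\,se^{-s}}{9/16+z-s}\,ds+e^{-z}\Big(\frac d2+\Psi(d)\Big).$$

**Evaluating the constant.** Since $se^{-s}\le1/e$, the integral is at most

$$0.3\int_0^zse^{-s}ds+\frac1e\int_0^{11/16}\Big(\frac{3/8}{9/16+v}-0.3\Big)dv\le0.3\big(1-(1+z)e^{-z}\big)+0.0343 .$$

Therefore

$$V(d)\le0.7093+e^{-z}\max\{1.0334z-0.3,\ \ 0.6202z+0.1463\}.$$

For $b>0$, we have $\sup_ze^{-z}(bz+a)=be^{a/b-1}$. The two suprema are below $0.2845$ and $0.2889$, respectively. Hence $V(d)\le0.9982$, and the theorem follows for small $\delta$. ∎

## B Proofs of Supporting Lemmas

### B.1 Proofs of Lemmas 1–3

Lemma 1 is Ville's inequality for the supermartingale $\exp(-2b\,\Xi_{is}-2b^2s)$.

For Lemma 2, let $p=P(E)$, and let $H(p)$ be its binary entropy. Data processing gives $\mathrm{KL}(P,Q)\ge p\log(1/Q(E))-H(p)$. As $p\to1$, the function $\exp(-(x+H(p))/p)$ converges to $e^{-x}$ uniformly in $x\ge0$.

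Lemma 3 follows from Chebyshev's inequality, because $\operatorname{Var}S\le M\,\mathbb ES$ and $M=o(T)$. ∎

### B.2 Proof of Lemma 4

We may assume that $a$ is not identically zero. Let $w(r)=r\,a(r^2)$ and $r_0=\inf\{r:w(r)>0\}$. For $r,r'>r_0$, the hypothesis reads $w(r)+w(r')\le2\lambda rr'$. Pairing $r$ with $1+r_0-r$ gives

$$\int_0^1a(u)\,du=2\int_{r_0}^1w(r)\,dr\le2\lambda\int_{r_0}^1r(1+r_0-r)\,dr=\frac\lambda3(1-r_0)(1+4r_0+r_0^2).$$

On $[0,1]$, the cubic is largest at $r_0=\sqrt2-1$, where it equals $4(\sqrt2-1)$. ∎

### B.3 Proof of Lemma 5

The first sum is a martingale with variance $O(T)$, and $\sqrt T=o(\sqrt{KT})$. A centered 1-subGaussian variable has fourth moment at most 16. Hölder's inequality therefore gives

$$\mathbb E\sum_{t\in\mathcal S}|\xi_t|\le(\mathbb E|\mathcal S|)^{3/4}(32T)^{1/4}=O(K^{3/4}T^{1/4}).$$

Both this quantity and $\mathbb E|\mathcal S|$ are $o(\sqrt{KT})$. ∎

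### B.4 Proof of Lemma 6

Work on $\{N(y+h)\le u\}$. Put $x_i=\Delta_i/\varepsilon-y-h$, $a_i=\varepsilon^2n_i(y)$ and $b_i=\varepsilon^2n_i(y+h)\ge a_i$. Let $e_i$ and $e_i'$ be the error terms in (6) at $n_i(y)$ and in (7) at $n_i(y+h)$. Then

$$(x_i+h)a_i\le c+\varepsilon e_i,\qquad x_ib_i\ge c+\varepsilon e_i'.$$

Let $x_0=c/u$ and $\beta=x_0^2/(x_0+h)^2$. Over $x>0$, the function $c/(x+h)-\beta c/x$ is largest at $x_0$, with value $\alpha=c/(x_0+h)-\beta u\ge0$. So if $x_i\ge\beta h$,

$$a_i-\beta b_i\le\alpha+\varepsilon\Big(\frac{e_i}{x_i+h}-\frac{\beta e_i'}{x_i}\Big).$$

If $x_i<\beta h$, subtracting the two inequalities gives $ha_i\le x_i(b_i-a_i)+\varepsilon(e_i-e_i')$. Hence

$$a_i-\beta b_i\le\varepsilon(e_i-e_i')/h .$$

Sum over $i\in\mathcal I$ and divide by $K$. This bounds $N(y)$ by $\alpha+\beta u=c/(c/u+h)$, plus a weighted sum of error terms divided by $\sqrt{KT}$. The weights are deterministic and at most $1/\delta$ in absolute value.

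To control this sum, draw the rewards arm by arm, taking $n_i(y+h)$ from arm $i$ and aborting after $2T$ draws. On our event all the required draws are made, so Lemma 5 shows that the error is $o_1$. ∎

### B.5 Proof of Lemma 7

We may assume $q_{js}>0$. Given a history in which arm $j$ has $s$ plays, independence of the samples gives

$$\mathbb P\big(\max_i\theta_i<\ell\big)=\frac{1-q_{js}}{q_{js}}\,\mathbb P\big(\theta_j\ge\ell>\max_{i\ne j}\theta_i\big)\le\frac{1-q_{js}}{q_{js}}\,\mathbb P(A_t=j).$$

Sum over $t$, noting that arm $j$ is played at most once at count $s$. ∎

### B.6 Proof of Lemma 8

Give each visit its own independent reward sequence. Let $L_g\in\mathbb N\cup\{\infty\}$ be the total length of the visits to arms $2,\dots,K$ in sweep $g$, if run to completion. Let $G$ be the first sweep whose visit to arm 1 would never end. The $L_g$ are i.i.d. and independent of $G$. Lemma 1 gives $\mathbb P(G>g)\le e^{-2\delta y_+g}$.

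Let $H$ be the largest $g\in[0,k]$ with $L_1+\dots+L_g\le hT$. At most $(G\wedge H)+1$ sweeps begin, and this has bounded expectation in both cases of the lemma. Given $H=j\ge1$, the variables $L_1,\dots,L_j$ are exchangeable with sum at most $hT$. Given also $G$, the expected number of plays of arms $2,\dots,K$ is therefore at most $hT(G\wedge j)/j$.

Each visit satisfies (6), with $\delta$ in place of $c$ and $y_+$ in place of $y$. By Lemma 5, the error terms contribute $o(1)$ to the regret divided by $\sqrt{KT}$. Given $H=j\ge1$, the remaining terms contribute at most

$$\delta+\Big(\delta+\frac{hy_+}{j}\Big)\mathbb E[G\wedge j].$$

Using $1-e^{-v}\ge v/(1+v)$, we have

$$\mathbb E[G\wedge j]\le\sum_{g=0}^{j-1}e^{-2\delta y_+g}\le(1+2\delta y_+)\,j\,\chi(2j\delta y_+).$$

This gives the claimed bound with $x=j\delta$. When $H=0$, the contribution is at most $\delta+hy_+$, which is covered by $x=0$. ∎
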